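# The Level of Rank Regression Intervals Scaled by an Estimate of ∫f², under Arbitrary Continuous Errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A confidence interval for a coefficient in Wilcoxon rank regression can be scaled by Sievers's estimate of $\gamma=\int f^2$, which uses a weighted quantile of the absolute differences of residuals. The asymptotic level of this interval is studied uniformly over all continuous error distributions, a class on which $\gamma$ need not exist and cannot be estimated uniformly. The covariates are fixed in number, iid with finite third moments, and independent of the iid errors. The covariate of interest is a linear function of the others plus an independent term $v$.

For each of two rules for choosing the quantile, a Fourier inequality is necessary and sufficient for the level to be maintained. The level is uniformly exact if and only if equality holds. With equal weights, equality holds for normal $v$ under one rule and for Poisson $v$ under the other. Weights that produce equality are given for further designs. For two equally likely groups and Lehmann's calibration, a nominal 95% interval has worst asymptotic coverage 88.3% with equal weights and is uniformly exact with within-group weights.

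## 1. INTRODUCTION

Consider the linear model
$$Y_i=\beta_0+\beta^Tx_i+e_i,\qquad 1\le i\le n,$$
where $x_i\in\mathbb R^p$ and the errors are iid with cdf $F$. The coefficient of interest is $\beta_1$. Let $\hat\beta$ be the Wilcoxon estimate of Jaeckel (1972), that is, any measurable minimizer of $\sum_{i<j}|Y_i-Y_j-b^T(x_i-x_j)|$. Let $s_n^2$ be the residual sum of squares of the first covariate on a constant and the other covariates. If $F$ has a density $f$ with $\gamma=\int f^2<\infty$, then $\hat\beta_1$ has approximate standard error $1/(\sqrt{12}\,\gamma s_n)$.

Sievers (1982) estimated $\gamma$ from the residuals $\hat e_i=Y_i-\hat\beta^Tx_i$ through
$$H_n(t)=\sum_{i<j}a_{ij}1\{|\hat e_i-\hat e_j|\le t\},\qquad a_{ij}\ge0,\quad\sum_{i<j}a_{ij}=1.$$
The weighted form of his nearest neighbor estimate is
$$\gamma^*=q_n/(2W),\qquad W=\inf\{t\ge 0:H_n(t)\ge q_n\}.\tag{1.1}$$
For equal weights and $q_n=k/M$, where $M=\binom n2$, the quantile $W$ is the $k$th smallest absolute difference. With $z=\Phi^{-1}(1-\alpha/2)$, the resulting closed interval is
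$$I_n=\hat\beta_1\pm z/(\sqrt{12}\,\gamma^*s_n).\tag{1.2}$$

Consistency of $\gamma^*$ justifies (1.2) for each fixed $F$ with $\gamma<\infty$. That argument cannot be made uniform. A narrow spike of mass $n^{-2}$ makes $\gamma$ arbitrarily large, yet changes the law of the sample by at most $1/n$ in total variation (compare Donoho, 1988). The argument also says nothing about singular errors, or about errors heaped near a fine grid.

The question here is whether (1.2) can nevertheless keep its level over all continuous $F$. It can, because residual differences are error differences blurred by the estimation error. For certain designs and weights, this blurring is exactly the averaging that determines the size of $\hat\beta_1-\beta_1$. Section 2 characterizes these cases, under the assumptions stated there, and measures the loss of coverage in the others. Sections 3 and 4 treat particular designs.

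Koul, Sievers and McKean (1987) extended Sievers's window estimate to general scores, again for a fixed regular density. Ghosh, Deb, Karmakar and Sen (2026) obtained Wald intervals for rank estimates in randomized trials. They assume that the proportion of differences in a window of width $h/\sqrt n$ is asymptotically linear in $h$. No such linearity is assumed here. Without regularity of this kind, estimates of $L_1$ type can have other rates and non-normal limits (Knight, 1998).

Two earlier ideas are close to the mechanism used below. Brown and Wang (2005) smoothed rank estimating equations on the scale of the estimation error. Bellec, Shen and Zhang (2022) used Stein identities to studentize M-estimates when the noise is only required to have a density. Their theorem needs normal covariates, a loss with Lipschitz derivative and a strongly convex penalty, and it does not cover (1.1).

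Procedures valid under very weak conditions on the errors can also be obtained from permutation tests, as in Lei and Bickel (2021). The present results concern the ordinary interval (1.2). Its uniform validity, the necessary and sufficient condition, and the exact worst-case levels appear to be new.

## 2. MAIN RESULTS

Proofs for this section are deferred to the Appendix. The pairs $(x_i,e_i)$ are iid, and $e_i$ is independent of $x_i$. The dimension $p$ and the law of $x_i$ are fixed, while $F$ ranges over the class $\mathcal F$ of all continuous cdfs. Write $x_i=(u_i,w_i)$, where $u_i$ is the first covariate.

**ASSUMPTION (A1)** $E|x_1|^3<\infty$, the covariance matrix of $x_1$ is nonsingular, and $u_i=\lambda^Tw_i+v_i$ with $v_i$ independent of $w_i$.

The last condition holds in simple regression, where $v_i=u_i$. It also holds for jointly normal covariates and for a dose assigned independently of the other covariates. Put $\sigma^2=\operatorname{var}v_1$ and $\Delta=v_1-v_2$. Then $s_n^2/n\to\sigma^2$ in probability.

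**ASSUMPTION (A2)** The weight $a_{ij}$ is proportional to $a(v_i,v_j)$, where $a$ is symmetric and nonnegative, $Ea(v_1,v_2)=1$, and $a(v_1,v_2)\in L^r$ for some $2<r\le\infty$.

Let $\Delta^a$ have the weighted law $P(\Delta^a\in B)=E[a(v_1,v_2)1\{\Delta\in B\}]$. For $c>0$ and any function $L$, define
$$K_c(t)=\frac{P(|t-\Delta^a|<c)}{2c},\qquad \|L\|=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|L|.$$

**ASSUMPTION (A3)** One of the following holds.

(a) $q_n=cz/(\sqrt3\,s_n)$ for a constant $c>0$. In this case put $K=K_c$.

(b) $q_n$ is nonrandom, $\sqrt n\,q_n\to0$ and $n^{1-1/r}q_n/\log n\to\infty$. Also $\Delta^a$ has a continuous density $K$ with $\|K\|<\infty$.

For equal weights, case (a) has $k$ of Sievers's order $n^{3/2}$, and case (b) has $n\log n\ll k\ll n^{3/2}$. In both cases $K$ is an even probability density with $\|K\|<\infty$. If (1.2) is undefined because $s_n=0$, $q_n>1$ or all weights vanish, take $I_n=\mathbb R$. This event depends only on the covariates and has probability tending to zero.

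The density $K$ is to be compared with
$$K^*(t)=E[\,|\Delta|\,1\{|\Delta|>|t|\}\,]/(4\sigma^2),$$
the density of the zero-bias transform of $\Delta$ in the sense of Goldstein and Reinert (1997). Write $\hat L(\omega)=\int L(t)\cos\omega t\,dt$. Then
$$\hat K(\omega)=E\cos(\omega\Delta^a)\,\frac{\sin c\omega}{c\omega},\qquad \hat K^*(\omega)=\frac{E[\Delta\sin\omega\Delta]}{2\sigma^2\omega},\tag{2.1}$$
where the factor $\sin(c\omega)/(c\omega)$ is omitted in case (b).

For $\delta=(\delta_1,\delta_w)\in\mathbb R^p$, put $\zeta=\delta_w+\delta_1\lambda$ and
$$\varepsilon_\delta=(e_1-\zeta^Tw_1)-(e_2-\zeta^Tw_2).$$
The difference of the first two residuals at $\beta+\delta$ is $\varepsilon_\delta-\delta_1\Delta$. The variable $\varepsilon_\delta$ is a difference of two iid continuous variables and is independent of $(v_1,v_2)$. Define
$$J(\delta)=2\sigma\sqrt{3n}\,EK(\varepsilon_\delta/\delta_1),\qquad J^*(\delta)=2\sigma\sqrt{3n}\,EK^*(\varepsilon_\delta/\delta_1),$$
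both being zero if $\delta_1=0$. Finally let $\hat\delta=\hat\beta-\beta$ and
$$Z_n=\frac{\sqrt{3n}}{2\sigma M}\sum_{i<j}(v_i-v_j)\operatorname{sgn}(e_i-e_j).$$
Unless particular error laws are specified, $o_P$ and $O_P$ terms are uniform over $\mathcal F$.

**LEMMA 2.1** Assume (A1)–(A3). The law of $Z_n$ does not depend on $F$ and tends to $N(0,1)$. Moreover:

(i) $\operatorname{sgn}(\hat\delta_1)J^*(\hat\delta)=Z_n+o_P(1)$.

(ii) $\beta_1\notin I_n$ if and only if $J(\hat\delta)+R_n\ge z$, where $R_n=o_P(1)$.

The level therefore depends on the ratio of $J$ to $J^*$. Put $\alpha_n(F)=P_F(\beta_1\notin I_n)$ and
$$\rho^+=\sup_{F\in\mathcal F}\frac{EK(e_1-e_2)}{EK^*(e_1-e_2)},\qquad \rho^-=\inf_{F\in\mathcal F}\frac{EK(e_1-e_2)}{EK^*(e_1-e_2)}.$$

**THEOREM 2.1** Assume (A1)–(A3). Then $\rho^+<\infty$ and
$$\limsup_n\sup_{F\in\mathcal F}\alpha_n(F)\le2\Phi(-z/\rho^+),\qquad \liminf_n\inf_{F\in\mathcal F}\alpha_n(F)\ge2\Phi(-z/\rho^-),$$
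where $\Phi(-z/0)=0$. If $p=1$ and $K$ is nonincreasing on $(0,\infty)$, both limits exist and equal these bounds. They do so even when $F$ is restricted to laws with smooth bounded densities.

The next theorem holds for every $p$ and requires no monotonicity.

**THEOREM 2.2** Assume (A1)–(A3).

(i) $\limsup_n\sup_{F\in\mathcal F}\alpha_n(F)\le\alpha$ if and only if $\hat K(\omega)\le\hat K^*(\omega)$ for all $\omega$.

(ii) $\sup_{F\in\mathcal F}|\alpha_n(F)-\alpha|\to0$ if and only if $K=K^*$ almost everywhere.

The interval will be called *honest* in case (i) and *uniformly exact* in case (ii).

**COROLLARY 2.1** Assume (A1), (A2), (A3)(b) and $K=K^*$. Then $T_n=\sqrt{12}\,\gamma^*s_n(\hat\beta_1-\beta_1)$ satisfies
$$\sup_{F\in\mathcal F}\sup_y|P_F(T_n\le y)-\Phi(y)|\to0.$$

The corollary includes Cantor-distributed errors. For these, $\sqrt n\,\hat\delta\to0$ in probability by (5.4) below, yet the studentized estimate is asymptotically standard normal. In the regular case, the choice of weights has no first-order effect on length.

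**REMARK 2.1** Assume (A1)–(A3). For each fixed $F$ with a square integrable density, $\gamma^*\to\gamma$ in probability.

## 3. APPLICATION TO PARTICULAR DESIGNS

Assumption (A1) is in force throughout this section.

**REMARK 3.1** Let the weights be equal. Under (A3)(b), the interval is uniformly exact if and only if $v_1$ is normal. Under (A3)(a), it is uniformly exact if and only if $\Delta/c$ is distributed as the difference of two iid Poisson variables. The latter holds, in particular, if $v_1$ is Poisson and $c=1$.

*Proof:* Let $\psi(\omega)=E\cos\omega\Delta$. By (2.1), $\hat K^*=-\psi'/(2\sigma^2\omega)$. In case (b), the equation $\hat K=\hat K^*$ becomes $\psi'=-2\sigma^2\omega\psi$, so $\psi=e^{-\sigma^2\omega^2}$. By Cramér's decomposition theorem this is equivalent to normality of $v_1$. In case (a) it becomes $\psi'=-2\sigma^2c^{-1}\sin(c\omega)\,\psi$, so $\psi=\exp\{-2\sigma^2c^{-2}(1-\cos c\omega)\}$. ∎

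For other designs, equal weights can fail. In case (b), honesty requires $\psi'\le-2\sigma^2\omega\psi$ for $\omega>0$, and hence $0\le\psi\le e^{-\sigma^2\omega^2}$. The density of $\Delta$ is then entire, so the interval is never honest for bounded $v_1$.

The failure can be large. Take $p=1$, equal weights, case (b) and a standard exponential covariate. Then
$$K(t)=\tfrac12e^{-|t|},\qquad K^*(t)=\tfrac14(1+|t|)e^{-|t|}.$$
The ratio $K/K^*$ has maximum 2 at zero, and concentrating $F$ near a point gives $\rho^+=2$. By Theorem 2.1, the worst asymptotic coverage of a nominal 95% interval is 67.3%.

Sievers also proposed the window estimate $\hat\gamma=H_n(\hat t/\sqrt n)/(2\hat t/\sqrt n)$, where $\hat t$ is a quantile of $H_n$ of fixed order in $(0,1)$.

**REMARK 3.2** Let $v_1$ be normal and let the weights be equal. Then (1.2) is honest under (A3)(a) for every $c$. It is also honest with $\hat\gamma$ in place of $\gamma^*$.

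The first claim follows from $\hat K=\hat K^*\sin(c\omega)/(c\omega)\le\hat K^*$. The second is proved in the Appendix.

The use of residuals is essential here. Suppose $p=1$, case (a) holds, and $W$ is computed from the true errors. The proofs then apply with $K$ replaced by the uniform density on $(-c,c)$. Since $\sin(c\omega)/(c\omega)>e^{-\sigma^2\omega^2}$ for some $\omega$, that interval is not honest for any $c$.

Suitable weights give uniform exactness for many other designs. They require $\lambda$ and the law of $v_1$ to be known, as they are for a randomized dose.

**REMARK 3.3** The interval is uniformly exact in each of the following cases.

(i) The variable $v_1$ has a density $\varphi$ that is positive on an interval and zero elsewhere. The Stein kernel (Stein, 1986)
$$\tau(y)=E[(v_1-Ev_1)1\{v_1>y\}]/\varphi(y)$$
satisfies $\tau(v_1)\in L^r$ for some $r>2$. The weights are $a=(\tau(v_1)+\tau(v_2))/(2\sigma^2)$, and $q_n$ is as in (A3)(b).

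(ii) The variable $v_1$ takes the values $0,1,\dots,m$, each with positive probability, and $q_n$ is as in (A3)(a) with $c=1$. When $|v_1-v_2|=j$, the weight is $a=\pi_j/P(\Delta=j)$, where
$$\pi_j=\frac1{2\sigma^2}\sum_{l>j,\ l-j\text{ odd}}l\,P(|\Delta|=l).$$

*Proof:* (i) Fubini's theorem gives $E[(v_1-Ev_1)h(v_1)]=E[\tau(v_1)h'(v_1)]$ for $h$ with bounded derivative. In particular $Ea=1$. Applying this identity to each variable in $\sin\omega(v_1-v_2)$ gives
$$E[\Delta\sin\omega\Delta]=2\sigma^2\omega\,E[a\cos\omega\Delta].$$
Thus $\Delta^a$ has density $K^*$. This density is continuous, integrable and monotone on each half-line, so (A3)(b) holds.

(ii) The weighted law puts mass $\pi_{|j|}$ at $j$. For $0\le j<|t|<j+1$,
$$K_1(t)=\frac{\pi_j+\pi_{j+1}}2=\frac1{4\sigma^2}\sum_{l>j}l\,P(|\Delta|=l)=K^*(t).$$
Integrating this identity also shows that $Ea=1$. ∎

For a dose uniform on $[0,1]$, the weights are proportional to $v_i(1-v_i)+v_j(1-v_j)$. For an exponential dose they are proportional to $v_i+v_j$. For three equally spaced, equally likely doses they are proportional to $2,3,0$ for pairs at distance $0,1,2$.

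## 4. THE TWO-SAMPLE PROBLEM WITH LEHMANN'S CALIBRATION

Let $p=1$, and let $v_i$ be a group indicator with $P(v_i=1)=\pi\in(0,1)$. For group sizes $n_0$ and $n_1$, one has $s_n^2=n_0n_1/n$. The large-sample form of Lehmann's (1963) distribution-free interval contains the fraction
$$q_n=z/(\sqrt3\,s_n)\tag{4.1}$$
of the between-group differences. This is (A3)(a) with $c=1$, and (1.2) becomes simply $\hat\beta_1\pm W$.

Sievers observed that $\gamma^*$ with equal weights has the form of Lehmann's estimate applied to two copies of the residuals. He also suggested using within-group differences only. Both versions are consistent, but only the second inherits the distribution-free level in the limit. Let $\theta=P(\Delta^a=0)$ be the limiting total weight of within-group pairs.

**COROLLARY 4.1** In this model, under (A2) and (4.1),
$$\sup_{F\in\mathcal F}\alpha_n(F)\to2\Phi\Big(\frac{-2z}{3-\theta}\Big),\qquad \inf_{F\in\mathcal F}\alpha_n(F)\to2\Phi\Big(\frac{-2z}{1+\theta}\Big).$$

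*Proof:* For $t\ne0$,
$$K^*(t)=\tfrac12\,1\{|t|<1\},\qquad K(t)=\tfrac\theta2\,1\{|t|<1\}+\tfrac{1-\theta}4\,1\{|t|<2\}.$$
The ratio defining $\rho^\pm$ is therefore $\theta+(1-\theta)Q/2$, where
$$Q=P(|e_1-e_2|\le2)/P(|e_1-e_2|\le1).$$
Clearly $Q\ge1$, with equality when $F$ is supported on $[0,1]$. The "123 theorem" (Alon and Yuster, 1995) states that $Q\le3$ for any two iid real variables.

To approach 3, take $e_i=\frac32\iota_i+\xi_i$, with $\iota_i$ uniform on $\{1,\dots,N\}$ and $\xi_i$ independent and uniform on $[0,\frac14]$. Then $Q=3-2/N$. Hence $\rho^+=(3-\theta)/2$ and $\rho^-=(1+\theta)/2$, and Theorem 2.1 applies. ∎

Equal weights give $\theta=1-2\pi(1-\pi)$ and $\rho^\pm=1\pm\pi(1-\pi)$. For $\pi=\frac12$, the worst and best asymptotic coverages of a nominal 95% interval are 88.3% and 99.1%.

Within-group weights give $\theta=1$ and uniform exactness. They are the case $m=1$ of Remark 3.3(ii). They therefore remain uniformly exact after adjustment for covariates that are independent of the assignment and satisfy (A1).

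## 5. APPENDIX

Write $\varepsilon=e_1-e_2$ and $D=x_1-x_2$. Let $G$ be the cdf of $\varepsilon$, and let $H(t)=P(|\varepsilon|<t)$. The average of a symmetric kernel over the $M$ pairs is denoted by $U_n$. Constants $C$ depend on neither $F$ nor $n$. Two preliminary lemmas are needed.

**LEMMA 5.1** Let $\varepsilon$ be the difference of any two iid real variables. For $t>0$, $l\ge0$ and real $y$,
$$P(y\le\varepsilon\le y+t)\le3H(t),\qquad P(|\varepsilon|\le lt)\le6(l+1)H(t).$$
Consequently, for any measurable $L$,
$$E|L(\varepsilon)|\le C\|L\|\,EK^*(\varepsilon).\tag{5.1}$$

*Proof:* Let $p_j=P(jt\le e_1<(j+1)t)$, so that $\sum p_j^2\le H(t)$. If $\varepsilon\in[y,y+t]$, the difference of the cell indices of $e_1$ and $e_2$ takes one of at most three values. By the Cauchy–Schwarz inequality, each value has probability at most $\sum p_j^2$. This proves the first inequality, and covering $[-lt,lt]$ proves the second.

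The first inequality gives $E|L(\varepsilon)|\le3\|L\|H(1)$. Choose $t_0>0$ with $K^*(t_0)>0$. The second gives $EK^*(\varepsilon)\ge K^*(t_0)H(t_0)\ge H(1)/C$. ∎

Let $\mathcal C$ be the class of all sets of the forms
$$B(\delta)=\{\varepsilon(\varepsilon-D^T\delta)<0\},\qquad\{|\varepsilon-D^T\delta|<t\},\qquad\{|\varepsilon-D^T\delta|\le t\}.$$
These sets are symmetric in the two observations, and $B(0)$ is empty. Each is formed from at most four half-spaces in $(\varepsilon,D)$. By the Vapnik–Chervonenkis–Sauer bound, $\mathcal C$ picks out at most $(m+1)^C$ subsets of any $m$ points.

**LEMMA 5.2** Let $h\ge0$ be a symmetric kernel in $L^r$, where $1<r\le\infty$, and let $0<\eta\le1$. Then
$$E\sup_{B\in\mathcal C}\big\{|U_n(h1_B)-Eh1_B|-\eta\,Eh1_B\big\}\le C\|h\|_{L^r}\,\frac{n^{1/r-1}\log n}{\eta}.$$

*Proof:* This is a relative deviation bound, proved by the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Since $\emptyset\in\mathcal C$, the two one-sided suprema are nonnegative, and it suffices to bound each.

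By Hoeffding (1963), $U_n$ is an average over permutations of means of $m=\lfloor n/2\rfloor$ iid terms. By convexity, $U_n$ may be replaced by one such mean $P_m$. Let $P_m'$ be an independent copy and put $\phi=h1_B$. By Jensen's inequality, each expected one-sided supremum is at most
$$E\sup_B\big\{\kappa(P_m-P_m')\phi-\tfrac\eta2(P_m+P_m')\phi\big\},$$
with $\kappa=1+\eta/2$ or $\kappa=1-\eta/2$. With independent random signs $\xi_i$, this is at most
$$\frac2m\,E\sup_B\sum_{i\le m}(\kappa\xi_i-\eta/2)\phi_i.$$

Condition on the data and put $\bar h=\max_{i\le m}h_i$. If $\bar h=0$, the supremum is zero. Otherwise take $l=\eta/(\kappa^2\bar h)$. For each $B$,
$$E_\xi\exp\Big\{l\sum_i(\kappa\xi_i-\eta/2)\phi_i\Big\}\le\exp\Big\{\tfrac12\sum_i(l^2\kappa^2\phi_i^2-l\eta\phi_i)\Big\}\le1.$$
There are at most $(m+1)^C$ distinct vectors $(\phi_i)$, so the conditional expected supremum is at most $C\log(m+1)/l$. Finally, $E\bar h\le m^{1/r}\|h\|_{L^r}$. ∎

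### Proof of LEMMA 2.1

Let $S_n=U_n(D\operatorname{sgn}\varepsilon)$. It depends on the errors only through their ranks, so its law is free of $F$. The first projection of its kernel is $(x_1-Ex_1)(2F(e_1)-1)$. Hence
$$\sqrt n\,S_n\Rightarrow N\big(0,\tfrac43\operatorname{cov}x_1\big).\tag{5.2}$$
Since $Z_n=\sqrt{3n}\,(1,-\lambda^T)S_n/(2\sigma)$, the claim about $Z_n$ follows.

*Part (i).* Define
$$\Psi(\delta)=2E[D\operatorname{sgn}(\varepsilon)1_{B(\delta)}]=E[D\operatorname{sgn}(D^T\delta)H(|D^T\delta|)]=E[D(2G(D^T\delta)-1)].$$
By (A1) and the Paley–Zygmund inequality, there is $t_1>0$ such that $P(|D^T\nu|\ge t_1)\ge t_1$ for every unit vector $\nu$. Taking $\nu=\delta/|\delta|$ gives
$$|\Psi(\delta)|\ge\nu^T\Psi(\delta)\ge t_1^2H(t_1|\delta|).$$
Lemma 5.1 also gives $H(|D^T\delta|)\le6(|D|+1)H(|\delta|)$ and $H(|\delta|)\le CH(t_1|\delta|)$. Therefore
$$E[|D|1_{B(\delta)}]\le CH(|\delta|),\qquad H(|\delta|)\le C|\Psi(\delta)|.\tag{5.3}$$

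Next, almost surely at most $2p$ residuals are involved in ties. To see this, condition on the covariates and consider a forest with $p+1$ edges on $\{1,\dots,n\}$. The vectors $x_i-x_j$ along its edges satisfy a nontrivial linear relation. If every edge were a tie for some $\delta$, the differences $e_i-e_j$ would satisfy the same relation. For a forest this is a nontrivial relation among the $e_i$, and it has probability zero because $F$ is continuous. So a spanning forest of the graph of ties has at most $p$ edges.

Since $\hat\beta$ is a minimizer, $\sum_{i<j}(x_i-x_j)t_{ij}=0$ for some $t_{ij}\in[-1,1]$, with $t_{ij}=\operatorname{sgn}(\hat e_i-\hat e_j)$ on untied pairs. When $\varepsilon$ and $\varepsilon-D^T\delta$ are nonzero,
$$\operatorname{sgn}\varepsilon-\operatorname{sgn}(\varepsilon-D^T\delta)=2\operatorname{sgn}(\varepsilon)1_{B(\delta)}.$$
As $\max_i|x_i|=O_P(n^{1/3})$, it follows that
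$$S_n=2U_n\big(D\operatorname{sgn}(\varepsilon)1_{B(\hat\delta)}\big)+O_P(n^{-5/3}).$$

Apply Lemma 5.2 to the positive and negative parts of each coordinate of $D\operatorname{sgn}\varepsilon$, with exponent 3 and $\eta=1/\log n$. By (5.3),
$$|S_n-\Psi(\hat\delta)|\le C|\Psi(\hat\delta)|/\log n+O_P(n^{-2/3}\log^2n).$$
With (5.2) and (5.3), this gives
$$\Psi(\hat\delta)=S_n+o_P(n^{-1/2}),\qquad H(|\hat\delta|)=O_P(n^{-1/2}).\tag{5.4}$$

The variable $\varepsilon_\delta$ is symmetric, continuous and independent of $\Delta$. For $\delta_1\ne0$, therefore,
$$(1,-\lambda^T)\Psi(\delta)=E[\Delta\operatorname{sgn}(\delta_1\Delta-\varepsilon_\delta)]=\operatorname{sgn}(\delta_1)E[|\Delta|1\{|\varepsilon_\delta|<|\delta_1\Delta|\}].$$
The right side equals $4\sigma^2\operatorname{sgn}(\delta_1)EK^*(\varepsilon_\delta/\delta_1)$. For $\delta_1=0$ the left side is zero. Multiplying by $\sqrt{3n}/(2\sigma)$ and using (5.4) proves (i).

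*Part (ii).* Put $c_n=\sqrt3\,s_nq_n/z$, so that $I_n=\hat\beta_1\pm W/c_n$. Since $H_n$ is a step function,
$$\beta_1\notin I_n\iff H_n(c_n|\hat\delta_1|-)\ge q_n.\tag{5.5}$$
Let $\mu(\delta,t)=P(|\varepsilon_\delta-\delta_1\Delta^a|<t)$, with $\Delta^a$ independent of $\varepsilon_\delta$. In both cases of (A3), there is a sequence $\eta_n\to0$ such that $n^{1/r-1}(\log n)/\eta_n=o_P(q_n)$. Also $U_n(a)\to1$ in probability. Lemma 5.2 with $h=a$ then gives, uniformly in $t\ge0$,
$$H_n(t)=(1+o_P(1))\,\mu(\hat\delta,t)+o_P(q_n),\tag{5.6}$$
and the same holds for $H_n(t-)$.

If $\hat\delta_1=0$, the interval covers $\beta_1$ and $J(\hat\delta)=0$, so take $R_n=0$. For $\delta_1\ne0$ one has $\mu(\delta,c|\delta_1|)=2c\,EK_c(\varepsilon_\delta/\delta_1)$. Let $J_c$ denote $J$ with $K_c$ in place of $K$. Then
$$zH_n(c_n|\hat\delta_1|-)/q_n=(1+o_P(1))J_{c_n}(\hat\delta)+o_P(1).$$

By (5.1), $J\le CJ^*$ and $|J_c-J|\le C\|K_c-K\|J^*$. By (i), $J^*(\hat\delta)=O_P(1)$. In case (a), $c_n=c$. In case (b), $c_n\to0$ in probability, and $\|K_c-K\|\to0$ as $c\to0$ by continuity of $K$ and dominated convergence of the series. In either case the last display equals $J(\hat\delta)+o_P(1)$, and (5.5) completes the proof. ∎

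### Proof of THEOREM 2.1

Inequality (5.1) shows that $\rho^+<\infty$. Since $\varepsilon_\delta/\delta_1$ is a difference of iid continuous variables, $\rho^-J^*\le J\le\rho^+J^*$. Both bounds now follow from Lemma 2.1.

Let $p=1$ and let $K$ be nonincreasing on $(0,\infty)$. Then $\varepsilon_\delta=\varepsilon$, and both $J$ and $J^*$ are nondecreasing functions of $|\delta|$. Fix $y>0$ and $F_0\in\mathcal F$. Put
$$\rho=\frac{E_{F_0}K(\varepsilon)}{E_{F_0}K^*(\varepsilon)},\qquad N_n=\big\lceil2\sigma\sqrt{3n}\,E_{F_0}K^*(\varepsilon)/y\big\rceil.$$
Let $F_n$ be an equal mixture of $N_n$ translates of $F_0$. Both $K$ and $K^*$ are bounded and vanish at infinity. The translates can therefore be placed so far apart that pairs from different translates contribute at most $1/n$ to $EK(\varepsilon)$ and to $EK^*(\varepsilon)$. Under $F_n$,
$$J^*(1)\to y,\qquad J(1)\to\rho y.$$

Suppose $\rho y>z$, and fix $d>0$. Apart from an event of vanishing probability, $|Z_n|>y+d$ implies $J^*(\hat\delta)>J^*(1)$. Then $|\hat\delta|>1$, so $J(\hat\delta)\ge J(1)$ and the interval misses $\beta_1$. Hence $\liminf\alpha_n(F_n)\ge2\Phi(-y)$. Now let $y\downarrow z/\rho$ and $\rho\to\rho^+$.

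If $\rho y<z$, the same argument shows that $|Z_n|<y-d$ implies coverage. Hence $\limsup\alpha_n(F_n)\le2\Phi(-y)$. Let $y\uparrow z/\rho$ and $\rho\to\rho^-$.

Finally, $K$ and $K^*$ are bounded and continuous outside a countable set. Convolving $F_0$ with a narrow normal law therefore changes $\rho$ arbitrarily little, and it gives each $F_n$ a smooth bounded density. ∎

### Proof of THEOREM 2.2

Put $L=K-K^*$.

*Sufficiency.* Let $\phi_F$ be the characteristic function of $F$, and let $N$ be an independent standard normal variable. For $t>0$, Parseval's formula gives
$$EL(\varepsilon+tN)=\frac1{2\pi}\int\hat L(\omega)|\phi_F(\omega)|^2e^{-t^2\omega^2/2}\,d\omega.$$
As $t\to0$, the left side tends to $EL(\varepsilon)$, since $L$ is bounded and continuous outside a countable set. Thus $\hat L\le0$ implies $\rho^+\le1$, and $\hat L=0$ implies $\rho^+=\rho^-=1$. Theorem 2.1 gives sufficiency in both parts.

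*Necessity.* Suppose $\hat L(\omega_0)=\ell\ne0$ for some $\omega_0>0$. It suffices to find $F_n$ such that $\liminf\alpha_n(F_n)>\alpha$ if $\ell>0$, and $\limsup\alpha_n(F_n)<\alpha$ if $\ell<0$.

Let $g$ be the $N(0,2)$ density. Put $\kappa=2\sqrt3\,\sigma g(0)$ and $\omega=\kappa\omega_0/z$. Choose $0<b\le\frac14$ so small that
$$\hat L(\omega_0y/z)/\ell\ge\tfrac12\quad\text{for}\quad z/(1+2b)\le y\le z/(1-2b).\tag{5.7}$$
Let $F_n$ have density proportional to
$$\big(1+\sqrt{2b}\cos(\omega\sqrt n\,y)\big)e^{-y^2/2}.$$
Its characteristic function is a sum of three Gaussian terms centered at $0$ and $\pm\omega\sqrt n$. Square this sum and invert. The cross terms vanish in $L^1$, so the density of $\varepsilon$ is
$$g_n(y)=g(y)\big(1+b\cos(\omega\sqrt n\,y)\big)+o(1)\quad\text{uniformly in }y.$$
In particular, $g_n\ge g(0)/2$ on a fixed interval $[-y_0,y_0]$ for large $n$. By (5.4), $\sqrt n\,\hat\delta=O_P(1)$.

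With $D_w=w_1-w_2$,
$$J(\delta)=2\sigma\sqrt{3n}\,|\delta_1|\;E\int K(y)\,g_n(\delta_1y+\zeta^TD_w)\,dy,$$
and likewise for $J^*$. Put $X=\kappa\sqrt n|\hat\delta_1|$. Let $\chi\in[0,1]$ be the value of $|E\exp(i\omega\sqrt n\,\zeta^Tw_1)|^2$ at $\zeta=\hat\zeta=\hat\delta_w+\hat\delta_1\lambda$, with $\chi=1$ if $p=1$. Dominated convergence, uniformly over bounded $\sqrt n\,\delta$, gives $J(\hat\delta)=A+o_P(1)$ and $J^*(\hat\delta)=A^*+o_P(1)$, where
$$A=X\{1+b\chi\hat K(\omega_0X/z)\},\qquad A^*=X\{1+b\chi\hat K^*(\omega_0X/z)\}.$$
By Lemma 2.1, $A^*=|Z_n|+o_P(1)$.

Let $\ell>0$. For a sufficiently small constant $d>0$,
$$A^*\ge z-d\quad\Longrightarrow\quad A\ge\min(z+d,\ A^*+4d\chi).\tag{5.8}$$
Indeed, the hypothesis gives $X\ge(z-d)/(1+b)\ge z/(1+2b)$. If $X>z/(1-2b)$, then $A\ge z(1-b)/(1-2b)\ge z+d$. Otherwise (5.7) gives $A-A^*\ge b\ell z\chi/3\ge4d\chi$.

By (5.8) and Lemma 2.1, apart from an event of vanishing probability, the interval misses $\beta_1$ on each of the disjoint events
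$$\{|Z_n|>z\},\qquad\{z-d<|Z_n|\le z,\ \chi\ge\tfrac12\}.\tag{5.9}$$
The first has limiting probability $\alpha$. The second has positive limiting probability if $p=1$.

For $p>1$, let $\Psi_w$ and $S_{n,w}$ denote the last $p-1$ coordinates of $\Psi$ and $S_n$. Since $D_w$ has mean zero and is independent of $\Delta$,
$$\begin{aligned}\zeta^T\Psi_w(\delta)&=2E\big[\zeta^TD_w\{G(\zeta^TD_w+\delta_1\Delta)-G(\delta_1\Delta)\}\big]\\&\ge g(0)\,E\big[(\zeta^TD_w)^2\,1\{|\zeta^TD_w|+|\delta_1\Delta|\le y_0\}\big]\ \ge\ |\zeta|^2/C\end{aligned}$$
for small $|\delta|$. By (5.4), $\sqrt n|\hat\zeta|\le C\sqrt n|S_{n,w}|+o_P(1)$. Now $\chi\ge\frac12$ whenever $\sqrt n|\hat\zeta|$ is below a fixed positive constant. By (5.2), $(Z_n,\sqrt nS_{n,w})$ has a nonsingular normal limit. The second event in (5.9) therefore has probability bounded away from zero, and $\liminf\alpha_n(F_n)>\alpha$.

If $\ell<0$, the same estimates show that $A^*\le z+d$ implies $A\le\max(z-d,\,A^*-4d\chi)$. The interval then covers $\beta_1$ on $\{|Z_n|<z\}$ and on $\{z\le|Z_n|<z+d,\ \chi\ge\frac12\}$, again apart from an event of vanishing probability. Hence $\limsup\alpha_n(F_n)<\alpha$. ∎

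### Proof of COROLLARY 2.1

By (5.6) at $t=0$, $W>0$ with probability tending to one. In case (b), $q_n$ does not depend on $z$, so Lemma 2.1 applies with any $y>0$ in place of $z$. As $J=J^*$, the events $\{|T_n|>y\}$ and $\{|Z_n|>y\}$ differ by an event of uniformly vanishing probability. By Lemma 2.1(i), $T_n$ and $Z_n$ have the same sign with probability tending uniformly to one.

This proves convergence of the cdf at each $y\ne0$, uniformly in $F$. Monotonicity and the continuity of $\Phi$ make it uniform in $y$. ∎

### Proof of REMARK 2.1

Here $\varepsilon$ has a bounded continuous density whose value at zero is $\gamma$. Hence $\mu(\delta,t)/(2t)\to\gamma$ as $(\delta,t)\to0$. By (5.4), $\hat\delta\to0$ in probability. For $0<d<1$, (5.6) gives
$$H_n\big((1\pm d)q_n/(2\gamma)\big)/q_n\to1\pm d$$
in probability. Thus $2\gamma W/q_n\to1$ in probability. ∎

### Proof of REMARK 3.2

It remains to treat $\hat\gamma$. Let $\hat t$ have order $q\in(0,1)$, and put $h=\hat t/\sqrt n$. By the bound on ties, $h>0$ almost surely for large $n$. Lemma 5.1, applied to the empirical law of the residuals, gives
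$$n^{-1}+H_n(h)\ge q/\{6(\sqrt n+1)\}.$$
The derivation of (5.6) gives the remainder $o_P(n^{-1/2})$, so $H_n(h)=(1+o_P(1))\mu(\hat\delta,h)$.

For normal $v_1$, the density of $\Delta$ is $K^*$. If $\delta_1\ne0$, then $\varepsilon_\delta-\delta_1\Delta$ has a nonnegative integrable characteristic function, so its density is largest at zero. Therefore
$$\mu(\delta,h)/(2h)\le EK^*(\varepsilon_\delta/\delta_1)/|\delta_1|.$$
It follows that
$$\sqrt{12}\,\hat\gamma s_n|\hat\delta_1|\le(1+o_P(1))J^*(\hat\delta)=|Z_n|+o_P(1),$$
which also holds when $\hat\delta_1=0$. This proves honesty. ∎

## REFERENCES

Alon, N. and Yuster, R. (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72, 322–331.

Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. *Electron. J. Statist.* 16. arXiv:2107.03826.

Brown, B. M. and Wang, Y.-G. (2005). Standard errors and covariance matrices for smoothed rank estimators. *Biometrika* 92, 149–158.

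Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Ghosh, A., Deb, N., Karmakar, B. and Sen, B. (2026). Robustness and efficiency of Rosenbaum's rank-based estimator in randomized trials: a design-based perspective. arXiv:2111.15524, version of February 2026.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 935–952.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43, 1449–1458.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Koul, H. L., Sievers, G. L. and McKean, J. W. (1987). An estimator of the scale parameter for the rank analysis of linear models under general score functions. *Scand. J. Statist.* 14, 131–141.

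Lehmann, E. L. (1963). Nonparametric confidence intervals for a shift parameter. *Ann. Math. Statist.* 34, 1507–1512.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108, 397–412.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory*.

Sievers, G. L. (1982). A consistent estimate of a nonparametric scale parameter. Technical report.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward.
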